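# Classifying and Optimizing Substitution Rate Functions for Almost Connected Substitution Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A substitution rate (SR) function gives a positive length to each matrix of a substitution model, so that lengths add when matrices are multiplied. Gronau, Moran and Yavneh built SR functions from determinants on invariant subspaces, and asked in which models these *generalized logdet* functions span all others. We answer this question for every model, on any number $n$ of states, that has finitely many path components. We assume neither commutativity of the model nor continuity of the function.

There are three results for such models. First, every SR function extends to a smooth additive function on a Lie group, the group generated by the model. Second, we give an exact criterion for an SR function to be spanned by generalized logdets. For models defined by polynomial equations, the SR functions are precisely the nonzero nonnegative combinations of the logdets of the irreducible factors. In general there are at most $\lfloor (n-1)^2/4\rfloor+1$ independent SR functions, and this is sharp. Third, when the group is closed, we minimize the linearized relative error on a single path with known base frequencies over the closure of the set of SR functions. For the Kimura 3-parameter and Tamura–Nei models we give the minimizer in closed form and prove that it is itself an SR function.

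## 1 Introduction.

Distance based methods recover a phylogenetic tree from estimates of a metric that is additive along its paths. Under a Markov model of sequence evolution, the substitution matrix of a path is the product of the matrices of its edges. Additive metrics therefore arise from positive functions $\Delta$ satisfying $\Delta(\mathbf{PQ})=\Delta(\mathbf P)+\Delta(\mathbf Q)$. The best known is logdet, $-\ln|\det\mathbf P|$ [14, 15, 20]. Gronau, Moran and Yavneh [8] named these *SR functions*, and showed that two of them can react very differently to sampling noise. This leads to two problems: **(a)** list all SR functions of a model, and **(b)** find the least noisy one on the list.

On problem (a), [8, Theorem 3.8] shows that if the matrices of a model are simultaneously triangularizable, then each nontrivial eigenvalue gives an SR function. A converse is stated only for simultaneously diagonalizable models with positive eigenvalues [8, Lemma 3.6], and its extension to other models is the first open question of that paper. Later work studied models closed under products through their Lie algebras [21, 22]. Jarvis and Sumner [12] viewed determinants as one-dimensional representations of the underlying group, and obtained two distances for the strand symmetric model. The multiplicative functions on the whole group $GL_n(\mathbb R)$ are classical [1]. A substitution model, however, contains neither inverses nor the identity, so results about groups do not apply to it directly.

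On problem (b), [8, Lemma 5.1] finds the optimal SR function for one path in the Kimura 2-parameter (K2P) model. This was developed for quartets and for comparisons of paths in [5, 9]. Earlier, Goldstein and Pollock [6] and Pollock [18] reduced noise by combining distance components with generalized least squares weights, the latter also in models richer than K2P.

We call a model *almost connected* if it has finitely many path components. This class contains all continuous-time models and all models given by polynomial equations and inequalities. For almost connected models we prove the following.

- Every SR function is the restriction of a smooth homomorphism from the group generated by the model to $\mathbb R$ (Theorem 3.4).
- A spectral condition decides whether an SR function is spanned by generalized logdets. For models given by polynomial equations it always is, and we determine the exact cone of SR functions (Theorem 3.6).
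- The largest possible number of independent SR functions is $\lfloor (n-1)^2/4\rfloor+1$, which is 3 for DNA (Theorem 3.8).
- If the group is closed and the base frequencies are known, minimizing the linearized relative error on one path is a convex quadratic program (Theorem 5.1). We solve it explicitly for the Kimura 3-parameter (K3P) and Tamura–Nei (TN) models (Theorem 5.2).

Generalized logdets do not always suffice, and the missing functions can matter. Section 5.3 gives a triangularizable DNA model in which one of them has a smaller linearized error than every combination of generalized logdets, by an unbounded factor.

Section 2 fixes the definitions and Section 3 contains the classification. Section 4 computes the estimation error and Section 5 minimizes it. Section 6 lists open problems. A topological lemma is proved in Appendix A.

## 2 Substitution Models and Their SR Functions.

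Fix $n\ge2$ states. Matrices are written in bold, and $\mathbf 1$ is the all-one column vector. Let $\mathcal M_{\rm univ}$ be the set of invertible row-stochastic $n\times n$ matrices with positive entries. For $\mathbf P\in\mathcal M_{\rm univ}$, the Perron–Frobenius theorem says that the eigenvalue 1 is simple and all others have modulus less than 1. Moreover, $\mathbf P^j$ converges exponentially fast to $\mathbf 1\Pi_{\mathbf P}$, where $\Pi_{\mathbf P}$ is the positive stationary row vector.

### 2.1 Classes of models.

**Definition 2.1.** A *substitution model* is a nonempty set $\mathcal M\subseteq\mathcal M_{\rm univ}$ closed under products. Its *group* $G$ is the subgroup of $GL_n(\mathbb R)$ that it generates. The model is

- *almost connected* if it has finitely many path components;
- *saturated* if $\mathcal M=G\cap\mathcal M_{\rm univ}$;
- *algebraic* if it is the zero set in $\mathcal M_{\rm univ}$ of some polynomials in the entries;
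- *continuous-time* if it is the set $\mathcal M(\mathcal R)$ of all products $e^{t_1\mathbf R_1}\cdots e^{t_r\mathbf R_r}$, with $r\geq1$, $t_i>0$ and $\mathbf R_i$ in a given set $\mathcal R$ of irreducible rate matrices;
- *unified* (*strongly unified*) if one real change of basis makes all its matrices triangular (diagonal).

**Lemma 2.2.** *Continuous-time models and semialgebraic models are almost connected. Algebraic models are also saturated, and their groups are closed in $GL_n(\mathbb R)$.*

*Proof.* In $\mathcal M(\mathcal R)$, shrinking the times in one factor to zero joins $\mathbf{PQ}$ both to $\mathbf P$ and to $\mathbf Q$. A semialgebraic set has finitely many path components.

Let $\mathcal M$ be algebraic, and let $Z$ be its Zariski closure in $GL_n(\mathbb R)$. Then $Z$ is closed under products. For $\mathbf A\in Z$, the decreasing chain of Zariski closed sets $\mathbf A^jZ$ stabilizes, so $\mathbf AZ=Z$. Hence $Z$ is a group containing $G$. Since $Z\cap\mathcal M_{\rm univ}=\mathcal M$, the model is saturated. Also, $\mathcal M$ is open in $Z$, so $G$ is an open, and hence closed, subgroup of $Z$. □

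### 2.2 SR functions and factor logdets.

**Definition 2.3.** An *SR function* for $\mathcal M$ is a map $\Delta:\mathcal M\to(0,\infty)$ with $\Delta(\mathbf{PQ})=\Delta(\mathbf P)+\Delta(\mathbf Q)$ for all $\mathbf P,\mathbf Q\in\mathcal M$.

**Note:** The definition in [8] also requires $\Delta(\mathbf P^a\mathbf Q^b)=a\Delta(\mathbf P)+b\Delta(\mathbf Q)$ for real $a,b$, whenever this product is in the model. We use only the product rule, so every restriction that we prove applies to those functions too.

The *generalized logdet* of an $\mathcal M$-invariant subspace $\mathcal H$ is $-\ln|\det(\mathbf P|_{\mathcal H})|$ [8]. Fix a maximal chain of $\mathcal M$-invariant subspaces
$$\mathbb R\mathbf 1=\mathcal H_0\subset\mathcal H_1\subset\dots\subset\mathcal H_m=\mathbb R^n ,$$
and define the *factor logdets*
$$\Delta_t(\mathbf P)=-\ln\left|\det\left(\mathbf P|_{\mathcal H_t/\mathcal H_{t-1}}\right)\right|,\qquad t=1,\dots,m. \tag{1}$$
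They are SR functions, by the Perron–Frobenius theorem. Each is a difference of two generalized logdets. By the Jordan–Hölder theorem, each generalized logdet is a sum of some of them. So the two families have the same span. In a unified model the $\Delta_t$ are the log-eigenvalue functions of [8, Theorem 3.8].

Some connectivity hypothesis is needed for a converse, even in the diagonal case.

**Example 2.4.** Take linearly independent, simultaneously diagonalizable $4\times4$ rate matrices $\mathbf R_1,\mathbf R_2,\mathbf R_3$ with positive rates and real spectra, for instance from K3P. Put $\mathbf R_4=\sqrt2\,\mathbf R_1+\sqrt3\,\mathbf R_2+\sqrt5\,\mathbf R_3$. Let $\mathcal M$ consist of the matrices $\mathbf P_x=\exp(\sum x_i\mathbf R_i)$, for nonzero $x\in\mathbb Z_{\ge0}^4$.

If $\mathbf P_z=\mathbf P_x^a\mathbf P_y^b$, then $z-ax-by$ is a multiple of $(\sqrt2,\sqrt3,\sqrt5,-1)$. It also lies in a rational hyperplane containing $x,y,z$, so it is zero. Hence every positive combination of $x_1,\dots,x_4$ is an SR function, even under the real-power rule. These functions span four dimensions, while the generalized logdets span three. Thus [8, Lemma 3.6], as stated, needs an additional hypothesis.

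## 3 Classifying the SR Functions.

From now on $\mathcal M$ is almost connected.

### 3.1 The group of a model.

Our starting point is a semigroup version of Yamabe's theorem on path connected subgroups [7, 24]. Interior points are known to exist for semigroups generated by one-parameter families [3, 11], and for sums of continua in Euclidean space [2]. Here the paths are only continuous and the matrices need not commute.

**Lemma 3.1.** *$G$ is a Lie subgroup of $GL_n(\mathbb R)$, not necessarily closed, with finitely many components. In its Lie topology, $\mathcal M$ has nonempty interior and every path in $\mathcal M$ is continuous.*

The proof is in Appendix A. Sumner [21] conjectured that closure under products forces a Lie algebra even when a model is given only by its substitution matrices. Lemma 3.1 establishes a precise form of this for almost connected models.

Let $G^0$ be the identity component of $G$, let $\mathfrak g$ be its Lie algebra, and let $\mathfrak r$ be the solvable radical of $\mathfrak g$. We use three standard facts (see, e.g., [10]).

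- **(L1)** There is a semisimple subalgebra $\mathfrak s$ with $\mathfrak g=\mathfrak s\oplus\mathfrak r$. The corresponding connected subgroups satisfy $G^0=G_{\mathfrak s}G_{\mathfrak r}$. Their intersection is finite, because it is central in $G_{\mathfrak s}$ and a connected semisimple matrix group has finite center.
- **(L2)** The $G$-invariant ideal $\mathfrak n=[\mathfrak g,\mathfrak r]$ consists of nilpotent matrices, and $G^0$ acts trivially on $\mathfrak r/\mathfrak n$. The exponential maps each subalgebra of $\mathfrak n$ diffeomorphically onto a group.
- **(L3)** In a connected matrix Lie group, every loop at $\mathbf I$ is homotopic to a loop $t\mapsto e^{t\mathbf X}$, $0\le t\le1$, with $e^{\mathbf X}=\mathbf I$.

A *character* is a continuous homomorphism $G\to(\mathbb R,+)$. Characters are smooth. A linear functional $\ell$ on $\mathfrak g$ is *invariant* if $\ell(\mathbf{AXA}^{-1})=\ell(\mathbf X)$ for all $\mathbf A\in G$. Invariant functionals vanish on $[\mathfrak g,\mathfrak g]$, and so on $\mathfrak s$. Define
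$$\mathcal L=\{\ell\text{ invariant}:\ \ell(\mathbf X)=0\text{ whenever }\mathbf X\in\mathfrak r\text{ and }e^{\mathbf X}=\mathbf I\}.$$

**Lemma 3.2.** *For each $\ell\in\mathcal L$ there is a unique character $\chi_\ell$ with $\chi_\ell(e^{\mathbf X})=\ell(\mathbf X)$ on $\mathfrak g$. Every character has this form.*

*Proof.* The differential of a character clearly lies in $\mathcal L$. It determines the character, since each element of $G$ has a power in $G^0$.

Let $\ell\in\mathcal L$. Its restriction to $\mathfrak r$ integrates to the universal cover of $G_{\mathfrak r}$. By (L3) the result descends to a homomorphism $\chi$ on $G_{\mathfrak r}$, which is invariant under conjugation by $G$. It vanishes on the finite group $G_{\mathfrak s}\cap G_{\mathfrak r}$. So by (L1) it extends to a homomorphism on $G^0$ that is zero on $G_{\mathfrak s}$ and has differential $\ell$.

Choose representatives $\mathbf T_1,\dots,\mathbf T_\nu$ of $G/G^0$. For $\mathbf A\in G$ write $\mathbf{AT}_i=\mathbf T_{\sigma(i)}\mathbf A_i$, with $\sigma$ a permutation and $\mathbf A_i\in G^0$. The transfer map $\mathbf A\mapsto\frac1\nu\sum_i\chi(\mathbf A_i)$ is a homomorphism, and by invariance it equals $\chi$ on $G^0$. □

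An additive function on a semigroup might extend only to a covering group of $G$ (compare [17]). The next lemma will exclude this.

**Lemma 3.3.** *Let $\mathbf X\in\mathfrak r$ with $e^{\mathbf X}=\mathbf I$. Every $\mathbf P$ in a dense open subset of $G^0$ commutes with some $G^0$-conjugate of $\mathbf X$.*

*Proof.* Put $\mathfrak n_1=\mathfrak n$, $\mathfrak n_{i+1}=[\mathfrak n,\mathfrak n_i]$ and $V_i=\mathfrak n_i/\mathfrak n_{i+1}$. By (L2) the series reaches zero. Let $D_i$ be the operator that $[\mathbf X,\cdot\,]$ induces on $V_i$, and write $\mathrm{Ad}_{\mathbf P}$ for conjugation by $\mathbf P$.

The $G^0$-conjugates of $\mathbf X$ lie in $\mathbf X+\mathfrak n$, and $\mathfrak n$ acts as zero on $V_i$. So all these conjugates induce the same $D_i$, and $D_i$ commutes with $\mathrm{Ad}_{\mathbf P}$ for $\mathbf P\in G^0$. Since $e^{D_i}$ is the identity, $V_i=\ker D_i\oplus\operatorname{im}D_i$, and $\int_0^1e^{-tD_i}dt$ is the projection onto $\ker D_i$.

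Consider those $\mathbf P\in G^0$ for which $\mathrm{Ad}_{\mathbf P}-1$ is invertible on every $\operatorname{im}D_i$. They include $e^{t\mathbf X}$ for small $t\ne0$, so by analyticity they form a dense open set. Fix such a $\mathbf P$.

Suppose that $\mathbf Y=\mathbf{PXP}^{-1}-\mathbf X$ lies in $\mathfrak n_i$, as it does for $i=1$. The path $\mathbf U(t)=e^{-t\mathbf X}e^{t(\mathbf X+\mathbf Y)}$ satisfies
$$\mathbf U'=(e^{-t\mathbf X}\mathbf Ye^{t\mathbf X})\,\mathbf U,\qquad\mathbf U(0)=\mathbf U(1)=\mathbf I .$$
It therefore stays in $\exp\mathfrak n_i$. On this group, the logarithm modulo $\mathfrak n_{i+1}$ is a homomorphism to $V_i$. Applying it gives $\int_0^1e^{-tD_i}\overline{\mathbf Y}dt=0$, where a bar denotes the class in $V_i$. Thus $\overline{\mathbf Y}\in\operatorname{im}D_i$.

Choose $\mathbf Z\in\mathfrak n_i$ with $(\mathrm{Ad}_{\mathbf P}-1)D_i\overline{\mathbf Z}=\overline{\mathbf Y}$. The conjugate $\mathbf X'=e^{\mathbf Z}\mathbf Xe^{-\mathbf Z}$ equals $\mathbf X-[\mathbf X,\mathbf Z]$ modulo $\mathfrak n_{i+1}$. Hence $\mathbf{PX}'\mathbf P^{-1}-\mathbf X'\in\mathfrak n_{i+1}$. Replace $\mathbf X$ by $\mathbf X'$ and repeat until the series reaches zero. □

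### 3.2 Every SR function is a character.

**Theorem 3.4.** *Let $\mathcal M$ be almost connected. Its SR functions are exactly the restrictions of those characters $\chi_\ell$, $\ell\in\mathcal L$, that are positive on $\mathcal M$. The SR function determines $\ell$.*

*Proof.* Such restrictions are SR functions, and $\ell$ is determined because $\mathcal M$ generates $G$. Conversely, let $\Delta$ be an SR function.

*Step 1: the local form of $\Delta$.* By Lemma 3.1, choose $\mathbf P_0$ in the interior of $\mathcal M$. Choose a symmetric open neighborhood $W$ of $\mathbf I$ in $G$ with $\mathbf P_0W\cup W\mathbf P_0\subseteq\mathcal M$. For $\mathbf A\in W$ put $\phi(\mathbf A)=\Delta(\mathbf{AP}_0)-\Delta(\mathbf P_0)$. Applying $\Delta$ to $(\mathbf{PA})\mathbf P_0=\mathbf P(\mathbf{AP}_0)$ gives
$$\Delta(\mathbf{PA})=\Delta(\mathbf P)+\phi(\mathbf A)\qquad\text{whenever }\mathbf P,\mathbf{PA}\in\mathcal M. \tag{2}$$
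Applying it to $\mathbf P_0(\mathbf{AP})=(\mathbf P_0\mathbf A)\mathbf P$ and using (2) gives
$$\Delta(\mathbf{AP})=\Delta(\mathbf P)+\phi(\mathbf A)\qquad\text{whenever }\mathbf P,\mathbf{AP}\in\mathcal M. \tag{3}$$

By (2), $\phi(\mathbf{AB})=\phi(\mathbf A)+\phi(\mathbf B)$ when $\mathbf A,\mathbf B,\mathbf{AB}\in W$. Positivity gives $\phi>-\Delta(\mathbf P_0)$. Since $\phi(\mathbf A^{-1})=-\phi(\mathbf A)$, we get $|\phi|<\Delta(\mathbf P_0)$. If $\mathbf A,\dots,\mathbf A^j\in W$, it follows that $|\phi(\mathbf A)|<\Delta(\mathbf P_0)/j$. So $\phi$ is a continuous local homomorphism. It is therefore smooth, and $\phi(e^{\mathbf X})=\ell(\mathbf X)$ for small $\mathbf X$, with $\ell$ linear.

For $\mathbf P$ in the interior and $\mathbf A$ near $\mathbf I$, apply (2) and (3) to $\mathbf{PA}=(\mathbf{PAP}^{-1})\mathbf P$. This shows that $\ell$ is invariant under $\mathbf P$. The interior contains $\mathbf P_0$ and $\mathcal M\mathbf P_0$, so it generates $G$. Hence $\ell$ is invariant.

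*Step 2: $\ell\in\mathcal L$.* Let $\mathbf X\in\mathfrak r$ with $e^{\mathbf X}=\mathbf I$. The interior of $\mathcal M$ meets $G^0$, since it contains all positive powers of $\mathbf P_0$. By Lemma 3.3, some interior point $\mathbf P$ commutes with a conjugate $\mathbf X'$ of $\mathbf X$. For large $j$ we have $\mathbf Pe^{\mathbf X'/j}\in\mathcal M$, and $(\mathbf Pe^{\mathbf X'/j})^j=\mathbf P^j$. By (2),
$$j\Delta(\mathbf P)+\ell(\mathbf X')=j\Delta(\mathbf P).$$
Hence $\ell(\mathbf X)=\ell(\mathbf X')=0$.

*Step 3: $\Delta=\chi_\ell$.* By (2), $\Delta-\chi_\ell$ is locally constant on $\mathcal M$ in the Lie topology. By Lemma 3.1 it is constant on path components, so it takes finitely many values. Its value at $\mathbf P^j$ is $j$ times its value at $\mathbf P$, so it is zero. □

For a continuous-time model $\mathcal M(\mathcal R)$, the group is connected and $\mathfrak g$ is generated by $\mathcal R$. The theorem then says that the SR functions are
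$$\Delta(e^{t_1\mathbf R_1}\cdots e^{t_r\mathbf R_r})=\sum_it_i\,\ell(\mathbf R_i),\qquad\ell\in\mathcal L,\quad\ell>0\text{ on }\mathcal R. \tag{4}$$

### 3.3 When generalized logdets suffice.

Formula (1) defines $\Delta_t$ on all of $G$. Its differential is $\ell_t(\mathbf X)=-\operatorname{trace}(\mathbf X|_{\mathcal H_t/\mathcal H_{t-1}})$. Let $n_t=\dim\mathcal H_t/\mathcal H_{t-1}$.

**Lemma 3.5.** *For each $\mathbf X\in\mathfrak g$ there is $\mathbf X'\in\mathfrak g$ such that $\ell(\mathbf X')=\ell(\mathbf X)$ for all $\ell\in\mathcal L$, and for each $t$ all eigenvalues of $\mathbf X'$ on $\mathcal H_t/\mathcal H_{t-1}$ have real part $-\ell_t(\mathbf X)/n_t$.*

*Proof.* Let $\mathbf X_{\mathfrak r}$ be the component of $\mathbf X$ in $\mathfrak r$. Let $\mathbf X'$ be the average of $\mathbf T_i\mathbf X_{\mathfrak r}\mathbf T_i^{-1}$ over representatives $\mathbf T_i$ of $G/G^0$. Invariant functionals agree on $\mathbf X$ and $\mathbf X'$. By (L2), the class of $\mathbf X'$ in $\mathfrak r/\mathfrak n$ is fixed by $G$.

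On a factor $\mathcal H_t/\mathcal H_{t-1}$, the common kernel of $\mathfrak n$ is $G$-invariant, and it is nonzero by Engel's theorem. The factor is irreducible, so $\mathfrak n$ acts on it as zero. Hence $\mathbf X'$ commutes with $G$ there. By Schur's lemma its minimal polynomial on the factor is irreducible over $\mathbb R$. Its eigenvalues thus share one real part, which is determined by the trace. □

**Theorem 3.6.** *Let $\mathcal M$ be almost connected.*

1. *An SR function $\chi_\ell$ is a linear combination of generalized logdets if and only if $\ell(\mathbf X)=0$ for every $\mathbf X\in\mathfrak g$ all of whose eigenvalues have real part zero.*
2. *If $\mathcal M$ is saturated, and in particular if it is algebraic, then its SR functions are exactly*
$$c_1\Delta_1+\dots+c_m\Delta_m,\qquad c_1,\dots,c_m\ge0\ \text{not all zero}.$$

*Proof.* (1) Each $\ell_t$ satisfies the condition, so it is necessary. Suppose that $\ell$ satisfies it, and that $\ell_t(\mathbf X)=0$ for all $t$. Take $\mathbf X'$ from Lemma 3.5. Since $\mathbf X'\mathbf 1=0$, all its eigenvalues have real part zero. So $\ell(\mathbf X)=\ell(\mathbf X')=0$. Thus $\ell$ vanishes on $\bigcap_t\ker\ell_t$, and it is a combination of the $\ell_t$.

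(2) The listed functions are SR functions. Let $\chi_\ell$ be any SR function. By Farkas' lemma, it suffices to show that $\ell(\mathbf X)\ge0$ whenever all $\ell_t(\mathbf X)\ge0$.

For such an $\mathbf X$, the eigenvalues of $\mathbf X'$ have nonpositive real parts. So $\|e^{s\mathbf X'}\|$ grows at most polynomially as $s\to\infty$. Fix $\mathbf P\in\mathcal M$. Since $e^{s\mathbf X'}\mathbf 1=\mathbf 1$,
$$e^{j^2\mathbf X'}\mathbf P^j=\mathbf 1\Pi_{\mathbf P}+e^{j^2\mathbf X'}\left(\mathbf P^j-\mathbf 1\Pi_{\mathbf P}\right)\longrightarrow\mathbf 1\Pi_{\mathbf P}.$$
For large $j$ this element of $G$ has positive entries, so it lies in $\mathcal M$ by saturation. Therefore $j^2\ell(\mathbf X)+j\chi_\ell(\mathbf P)>0$. Dividing by $j^2$ and letting $j\to\infty$ gives $\ell(\mathbf X)\ge0$. □

**Corollary 3.7.**

1. *The only SR functions of $\mathcal M_{\rm univ}$ are the positive multiples of logdet.*
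2. *Let $\mathcal M$ be the strand symmetric model, consisting of all matrices in $\mathcal M_{\rm univ}$ that commute with the permutation* `A`↔`T`, `C`↔`G`. *Its SR functions are the nonzero nonnegative combinations of the two block logdets of [12].*
3. *In an almost connected, strongly unified model, the log-eigenvalue functions span all SR functions. Negative eigenvalues are allowed.*

*Proof.* In (1) the action on $\mathbb R^n/\mathbb R\mathbf 1$ is irreducible, so $m=1$. In (2) the two eigenplanes of the permutation are invariant. One contains $\mathbf 1$. The restrictions to the other fill an open set of $2\times2$ matrices, so that plane is irreducible and $m=2$. In (3) the elements of $\mathfrak g$ are diagonalizable over $\mathbb R$, so the condition of Theorem 3.6(1) concerns only $\mathbf X=0$. □

### 3.4 The number of independent SR functions.

Generalized logdets span at most $n-1$ dimensions. The true maximum for SR functions is quadratic in $n$. The upper bound below uses a standard degeneration argument, and the example adapts Schur's commutative matrix algebras [19].

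**Theorem 3.8.** *The SR functions of an almost connected model span a space of dimension at most $\lfloor(n-1)^2/4\rfloor+1$. For each $n\geq2$, equality holds for some unified continuous-time model with positive eigenvalues in which the generalized logdets span only one dimension.*

*Proof.* We bound $\dim\mathcal L$. If $\mathbf X\in\mathfrak g$ acts as zero on $\mathbb R^n/\mathbb R\mathbf 1$, then $\mathbf X=\mathbf 1w$ for a row vector $w$ with $w\mathbf 1=0$. For $\mathbf P\in\mathcal M$ we get $\mathbf P^{-j}\mathbf{XP}^j=\mathbf 1w\mathbf P^j\to0$, so every invariant functional vanishes at $\mathbf X$. Invariant functionals also vanish on $\mathfrak s$. Hence
$$\dim\mathcal L\le\dim_{\mathbb C}\mathfrak b/[\mathfrak b,\mathfrak b],$$
where $\mathfrak b$ is the complexified image of $\mathfrak r$ acting on $\mathbb R^n/\mathbb R\mathbf 1$. By Lie's theorem we may take $\mathfrak b$ to be upper triangular.

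Conjugate $\mathfrak b$ by $\operatorname{diag}(s^2,s^4,\dots,s^{2^{n-1}})$ and let $s\to\infty$. The limit $\mathfrak b_0$ in the Grassmannian is a Lie algebra of the same dimension. The rank of the bracket cannot increase in a limit, so it suffices to bound $\dim\mathfrak b_0/[\mathfrak b_0,\mathfrak b_0]$. The limit is invariant under these conjugations, and the weights $2^i-2^j$, $i<j$, are distinct and nonzero. So $\mathfrak b_0$ is spanned by a space $\mathfrak d$ of diagonal matrices and some matrix units $\mathbf E_{ij}$ with $i<j$.

Form a graph on $\{1,\dots,n-1\}$ by joining $i<j$ when $\mathbf E_{ij}\in\mathfrak b_0\setminus[\mathfrak b_0,\mathfrak b_0]$. Say it has $e$ edges and $c$ components. It has no triangles, since $[\mathbf E_{ij},\mathbf E_{jl}]=\mathbf E_{il}$. For $\mathbf D\in\mathfrak d$ we have $[\mathbf D,\mathbf E_{ij}]=(D_{ii}-D_{jj})\mathbf E_{ij}$, so the diagonal of $\mathbf D$ is constant on components. Thus $\dim\mathfrak b_0/[\mathfrak b_0,\mathfrak b_0]\le c+e$. Connecting the components by $c-1$ new edges creates no triangle. Mantel's bound for triangle-free graphs now gives $e+c-1\le\lfloor(n-1)^2/4\rfloor$.

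For the example, let $\mathbf J$ have all entries $1/n$. Split $\mathbf 1^\perp=V\oplus V'$ into subspaces whose dimensions differ by at most one. Let $\mathcal N$ be the space of matrices that map $V'$ into $V$ and annihilate $V$ and $\mathbf 1$. Its dimension is $\lfloor(n-1)^2/4\rfloor$. Consider the convex cone of rate matrices
$$\mathbf R=a(\mathbf J-\mathbf I)+\mathbf N,\qquad\mathbf N\in\mathcal N,\quad\max_{i,j}|\mathbf N(i,j)|<a/n .$$
Since $\mathbf{NN}'=\mathbf{NJ}=\mathbf{JN}=0$ for $\mathbf N,\mathbf N'\in\mathcal N$, these matrices commute, and
$$e^{\mathbf R}=\mathbf J+e^{-a}(\mathbf I-\mathbf J+\mathbf N). \tag{5}$$
The matrices (5) form a unified model in which every factor logdet equals $a$. The pair $(a,\mathbf N)$ is determined by $e^{\mathbf R}$ and adds under products. Hence $a+f(\mathbf N)$ is an SR function for every sufficiently small linear functional $f$. □

## 4 The Error of Maximum Likelihood Distances.

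The error analysis of [8] needs the estimated matrix to depend linearly on the observed frequencies, and the TN model is named there as a case left open. Standard likelihood theory on $G$ removes this requirement.

In this section and the next, assume that $G$ is closed in $GL_n(\mathbb R)$. This holds for algebraic models by Lemma 2.2. It also holds for almost connected, strongly unified models, where $G^0$ is the exponential of a space of real diagonal matrices in a suitable basis.

Fix a path with matrix $\mathbf P\in\mathcal M$ and a known positive distribution $\Pi$ at its first endpoint. We observe $k$ independent pairs of states with law $\Pi(a)\mathbf P(a,b)$. Let $\widehat{\mathbf F}$ hold their relative frequencies. The Fisher information of the family $\mathbf Pe^{\mathbf X}$ at $\mathbf X=0$ is the inner product
$$\langle\mathbf X,\mathbf Y\rangle=\sum_{a,b}\Pi(a)\frac{(\mathbf{PX})(a,b)\,(\mathbf{PY})(a,b)}{\mathbf P(a,b)}\qquad\text{on }\mathfrak g. \tag{6}$$
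Write $\|\ell\|$ for the dual norm. Define the random element $\widetilde{\mathbf X}\in\mathfrak g$ by
$$\langle\widetilde{\mathbf X},\mathbf Y\rangle=\sum_{a,b}\widehat{\mathbf F}(a,b)\frac{(\mathbf{PY})(a,b)}{\mathbf P(a,b)}\qquad\text{for all }\mathbf Y\in\mathfrak g .$$
The right side is an average of $k$ independent variables with mean zero and variance $\langle\mathbf Y,\mathbf Y\rangle$. Hence $\ell(\widetilde{\mathbf X})$ has mean zero and variance $\|\ell\|^2/k$.

Let $\widehat{\mathbf P}$ maximize the likelihood over $G\cap\mathcal M_{\rm univ}$. For a smoothly embedded multinomial family with positive probabilities, the maximum likelihood estimate exists with probability tending to one, and it differs from its linear term by $o_p(k^{-1/2})$ [4]. Here this means
$$\widehat{\mathbf P}=\mathbf Pe^{\widehat{\mathbf X}},\qquad\widehat{\mathbf X}=\widetilde{\mathbf X}+o_p(k^{-1/2}). \tag{7}$$

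Theorem 3.4 lets us evaluate an SR function at $\widehat{\mathbf P}$, even if $\widehat{\mathbf P}\notin\mathcal M$. The distance $d=\chi_\ell(\mathbf P)$ is estimated by $\widehat d=\chi_\ell(\widehat{\mathbf P})=d+\ell(\widehat{\mathbf X})$, whose linearization is $\widetilde d=d+\ell(\widetilde{\mathbf X})$. The criterion used in [8], the normalized mean square error of the linearization, is therefore
$$\mathsf{NMSE}(\ell)=\mathsf E\left[\left(\frac{\widetilde d-d}{d}\right)^2\right]=\frac{\|\ell\|^2}{k\,\chi_\ell(\mathbf P)^2}. \tag{8}$$

## 5 Optimal SR Functions for One Path.

### 5.1 The general solution.

Let $\mathcal K=\{\ell\in\mathcal L:\chi_\ell\ge0\text{ on }\mathcal M\}$. Adding any positive multiple of logdet to a member of $\mathcal K$ gives an SR function. So, by Theorem 3.4, the convex cone $\mathcal K$ is the closure of the set of all SR functions. In a saturated model, every nonzero member of $\mathcal K$ is an SR function, by Theorem 3.6(2).

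Once $\mathcal K$ is known, the optimization is a constrained form of generalized least squares. The second part of the next theorem covers the adaptive strategy that was tested by simulation in [8].

**Theorem 5.1.** *Let $\mathcal M$ be almost connected with closed group, and fix $\mathbf P$ and $\Pi$ as above. Let $\ell^*$ be the unique minimizer over $\mathcal K$ of*
$$\tfrac12\|\ell\|^2-\chi_\ell(\mathbf P). \tag{9}$$

1. *The infimum of $\mathsf{NMSE}$ over all SR functions is $1/(k\|\ell^*\|^2)$. In $\mathcal K$ it is attained exactly at the positive multiples of $\ell^*$.*
2. *Let $\widehat\ell$ minimize (9) over $\mathcal K$, with $\widehat{\mathbf P}$ replacing $\mathbf P$ in both terms. Put $\widehat\Delta=\chi_{\widehat\ell}+k^{-1}\mathrm{logdet}$. Then $\widehat\Delta$ is an SR function, and as $k\to\infty$,*
$$\sqrt k\;\frac{\widehat\Delta(\widehat{\mathbf P})-\widehat\Delta(\mathbf P)}{\widehat\Delta(\mathbf P)}\longrightarrow N\!\left(0,\|\ell^*\|^{-2}\right)\quad\text{in distribution.}$$

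*Proof.* The function (9) is a strictly convex quadratic on a closed convex cone, so $\ell^*$ exists and is unique. On the ray through a nonzero $\ell\in\mathcal K$ its minimum is $-\chi_\ell(\mathbf P)^2/(2\|\ell\|^2)$, which is negative for logdet. So $\ell^*\ne0$, and by (8) its ray is the unique optimal one. Optimality within that ray gives $\chi_{\ell^*}(\mathbf P)=\|\ell^*\|^2$. This proves (1).

The minimizer is a projection onto the fixed cone $\mathcal K$, so it depends continuously on the quadratic and linear terms. Hence $\widehat\ell\to\ell^*$ in probability, and the same holds for the differential $\ell'$ of $\widehat\Delta$. The expression in (2) equals $\ell'(\sqrt k\,\widehat{\mathbf X})/\chi_{\ell'}(\mathbf P)$. Now apply (7), the central limit theorem and Slutsky's lemma. □

### 5.2 The K3P and TN models.

For these models the unconstrained optimum follows from the Cauchy–Schwarz inequality, in the spirit of [6, 18]. The point to be proved is that it is positive on every matrix of the model, including those whose rate ratios differ from the ratios on the given path.

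In K3P [13], the states are identified with $\mathbb Z_2^2$, and its three nonzero elements are added at rates $r_1,r_2,r_3>0$. The stationary distribution is uniform. For $\{i,j,l\}=\{1,2,3\}$, the nontrivial eigenvalues of $\mathbf P$ are $\lambda_i=e^{-2(r_j+r_l)}$. Put
$$h_i(t)=\coth(2r_it)\sinh(2r_jt)\sinh(2r_lt)+\cosh(2r_jt)\cosh(2r_lt)-1 .$$

In TN [23], a positive stationary distribution $\Pi$ is fixed. The states form two classes $s=1,2$, the purines and the pyrimidines. The rate from $a$ to $b\neq a$ is $\alpha_s\Pi(b)$ within class $s$ and $\beta\Pi(b)$ across classes, where $\alpha_1,\alpha_2,\beta>0$. Let $p_s$ be the mass of class $s$, let $q_s=1-p_s$, and let $x_s$ be the relative frequency of one state within class $s$. Put
$$A_s=p_s+q_se^{-\beta},\qquad\theta_s=\frac{e^{-p_s\alpha_s-q_s\beta}}{A_s},\qquad\kappa_s=\frac{q_s(1-e^{-\beta})}{A_s},$$
$$w(x,\theta)=\frac{x(1-x)\,\theta^2(1+\theta)}{(1-\theta)\left(\theta+x(1-x)(1-\theta)^2\right)} .$$
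In each of the two families the rate matrices are simultaneously diagonalizable over $\mathbb R$. Primes denote the parameters of a second rate matrix $\mathbf R'$, and a dot denotes $d/dt$.

**Theorem 5.2.** *Let $\mathcal R$ be a nonempty set of K3P rate matrices, or of TN rate matrices with a common stationary distribution. Let $\mathbf P=e^{\mathbf R}\in\mathcal M(\mathcal R)$, with $\mathbf R$ in the same family, and let $\Pi$ be stationary. Then*
$$\Delta^*(e^{\mathbf R'})=\langle\mathbf R,\mathbf R'\rangle$$
*is an SR function. Up to scaling it is the unique minimizer of $\mathsf{NMSE}$, and the minimum is $1/(k\langle\mathbf R,\mathbf R\rangle)$. For K3P,*
$$\Delta^*(e^{\mathbf R'})=\sum_{i=1}^3\frac{\lambda_i\,\dot h_i(1)}{2h_i(1)\,(h_i(1)+2)}\,\left(-\ln\lambda_i'\right), \tag{10}$$
*and for TN,*
$$\Delta^*(e^{\mathbf R'})=w(p_1,e^{-\beta})\,\beta\beta'+\sum_{s=1}^2p_s^3A_s\,w(x_s,\theta_s)\,(\alpha_s+\kappa_s\beta)(\alpha_s'+\kappa_s\beta'). \tag{11}$$

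*Proof.* Here $\mathfrak g=\operatorname{span}\mathcal R$, every linear functional lies in $\mathcal L$, and $\chi_\ell(\mathbf P)=\ell(\mathbf R)$. By Cauchy–Schwarz, (8) is at least $1/(k\langle\mathbf R,\mathbf R\rangle)$, with equality exactly for nonzero multiples of $\langle\mathbf R,\cdot\,\rangle$. It remains to prove (10) and (11), and to show that they are positive.

*K3P.* Each row of $\mathbf P$ consists of $u_0=\frac14(1+\lambda_1+\lambda_2+\lambda_3)$ and the three numbers $u_i=\frac14(1+\lambda_i-\lambda_j-\lambda_l)$. Let $u_0(t),\dots,u_3(t)$ be these entries for $e^{t\mathbf R}$. The derivative of $\lambda_i$ in the direction $\mathbf R'$ is $\lambda_i\ln\lambda_i'$. By (6), the coefficient of $-\ln\lambda_i'$ in $\langle\mathbf R,\mathbf R'\rangle$ is therefore
$$-\frac{\lambda_i}{4}\,\frac{d}{dt}\ln\frac{u_0(t)u_i(t)}{u_j(t)u_l(t)}\bigg|_{t=1}.$$
We have
$$16(u_0u_i-u_ju_l)=4(\lambda_i-\lambda_j\lambda_l),\qquad16u_ju_l=(1-\lambda_i)^2-(\lambda_j-\lambda_l)^2 .$$
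With $v_i=2r_it$, these identities give, at time $t$,
$$\frac{u_ju_l}{u_0u_i-u_ju_l}=\frac{\cosh(v_j+v_l)-1-e^{-2v_i}\left(\cosh(v_j-v_l)-1\right)}{2(1-e^{-2v_i})}=\frac{h_i(t)}2 .$$
So the ratio inside the logarithm is $1+2/h_i(t)$, and (10) follows. The first term of $h_i$ is the product of the positive increasing functions $t\coth(2r_it)$, $\sinh(2r_jt)/t$ and $\sinh(2r_lt)$. The rest of $h_i$ is positive and has positive derivative. Hence every coefficient in (10) is positive.

*TN.* Across classes, $\mathbf P(a,b)=(1-e^{-\beta})\Pi(b)$. Within class $s$,
$$\mathbf P(a,b)=A_s\left(\theta_s\,\mathbf I(a,b)+(1-\theta_s)\Pi(b)/p_s\right).$$
Positivity of the entries gives $0<\theta_s<1$.

Consider first a stationary two-state pair with frequencies $x,1-x$ and eigenvalue $\theta$. Its Fisher information about $-\ln\theta$ is
$$\frac{\theta^2x(1-x)}{1-\theta}\left(\frac1{x+(1-x)\theta}+\frac1{1-x+x\theta}\right)=w(x,\theta).$$
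Now reveal a TN site in two stages: first the two classes, then the two states. The classes form a two-state pair with eigenvalue $e^{-\beta}$. If they differ, the conditional law of the states does not depend on the rates. They both equal $s$ with probability $p_sA_s$, and the states then form a two-state pair with parameters $x_s,\theta_s$.

The scores of the two stages are uncorrelated, so their information adds. The derivative of $-\ln\theta_s$ in the direction $\mathbf R'$ is
$$p_s\alpha_s'+q_s\beta'\left(1-e^{-\beta}/A_s\right)=p_s(\alpha_s'+\kappa_s\beta').$$
This gives (11), and each of its terms is positive. □

The value $1/(k\langle\mathbf R,\mathbf R\rangle)$ is the Cramér–Rao bound for estimating $t$, at $t=1$, in the family $e^{t\mathbf R}$ with $\mathbf R$ known. By Theorem 5.1(2), the adaptive function reaches this relative accuracy in the limit, although it does not know the rate ratios. Taking $\mathcal R$ to be the K2P rate matrices recovers [8, Lemma 5.1]. The Hasegawa–Kishino–Yano model with fixed frequencies is another special case.

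### 5.3 An SR function that outperforms all generalized logdets.

**Lemma 5.3.** *There is a unified continuous-time DNA model with the following property. On suitable paths, the least $\mathsf{NMSE}$ of a combination of generalized logdets exceeds the $\mathsf{NMSE}$ of some SR function by an arbitrarily large factor.*

*Proof.* Let $\mathbf N_0=\frac14(1,1,-1,-1)^T(1,-1,1,-1)$. Use the matrices (5) with $\mathbf N=b\mathbf N_0$ and $|b|<a$, and let $\Pi$ be uniform. Then
$$\mathbf P=\mathbf J+\lambda(\mathbf I-\mathbf J)+\mu\mathbf N_0,\qquad\lambda=e^{-a},\quad\mu=be^{-a}.$$
The group consists of all such matrices with $\lambda>0$ and $\mu\in\mathbb R$, so it is closed. Take $b=a/2$ and let $a\to\infty$. Then $\mathbf P\to\mathbf J$, and the Fisher information matrix in the coordinates $(\lambda,\mu)$ tends to $\operatorname{diag}(3,1)$.

Every combination of generalized logdets is a multiple of $-\ln\lambda$. For these functions, $k\cdot\mathsf{NMSE}\sim1/(3\lambda^2a^2)$.

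For $b\ge1$, the function that sends the matrix with parameters $(a',b')$ to $a'-b'/b$ is an SR function. At $\mathbf P$ it has value $a-1$ and differential $-d\mu/\mu$. So for it, $k\cdot\mathsf{NMSE}\sim1/(\mu^2a^2)$. The ratio of the two errors is asymptotic to $b^2/3=a^2/12$. □

## 6 Discussion.

For almost connected models, finding all SR functions reduces to a finite-dimensional problem about one Lie group. Whether determinants give the whole answer depends on how the model is specified. A saturated model is large enough near equilibrium for positivity to exclude every other character. A model with inequality constraints on its rates can admit more SR functions, and these can be much more accurate. Several questions remain.

- Theorem 5.2 shows that $\langle\mathbf R,\cdot\,\rangle$ is positive for K3P and TN. We do not know whether this holds for every reversible continuous-time DNA model.
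- Our optimality results concern one path, known base frequencies and the first-order error. Choosing one function for a whole tree, and controlling the error for short sequences, require further work.
- In a nonstationary process, a distance may depend on the base frequencies at the endpoints as well as on the substitution matrix. We have not classified such distances.

## A Proof of Lemma 3.1.

We use only that $\mathcal M$ is a nonempty subsemigroup of $GL_n(\mathbb R)$ with finitely many path components. Steps 1 and 2 use a classical idea from dimension theory: the support of a cycle of top dimension cannot move under a homotopy. Step 3 adapts the limit-direction argument behind the closed subgroup theorem and Yamabe's theorem [7, 24].

Let $H_c^*$ be Alexander–Spanier cohomology with compact supports and rational coefficients. We need the following properties of locally compact spaces [16].

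- **(C1)** For $V$ open in $X$, the sequence $H_c^q(X)\to H_c^q(X\setminus V)\to H_c^{q+1}(V)$ is exact.
- **(C2)** For open $V,V'$, the sequence $H_c^q(V)\oplus H_c^q(V')\to H_c^q(V\cup V')\to H_c^{q+1}(V\cap V')$ is exact. Each class in $H_c^q(X)$ comes from an open subset with compact closure in $X$.
- **(C3)** For a compact pair $(K,B)$, we have $H_c^q(K\setminus B)=H^q(K,B)$. This group is functorial and homotopy invariant for maps of pairs.
- **(C4)** If $X\subseteq\mathbb R^N$, then $H_c^q(X)=0$ for $q>N$.

**Step 1: a cycle of top dimension.** Let $q$ be the largest integer such that $H_c^q(X)\ne0$ for some locally compact $X\subseteq\mathcal M$. It exists by (C4), since a point has nonzero $H_c^0$. By (C2), we can choose $X$ so that its closure $K$ is a compact subset of $\mathcal M$. Then $B=K\setminus X$ is compact, and $X$ is closed in the open set $O=GL_n(\mathbb R)\setminus B$.

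Take a nonzero linear functional $z$ on $H_c^q(X)$. Say that $z$ *vanishes on* an open set $V\subseteq X$ if it kills the image of $H_c^q(V)$. Its *support* $C$ is the set of points of $X$ that have no such neighborhood.

By the maximality of $q$ and (C2), if $z$ vanishes on two open sets then it vanishes on their union. So if $C$ were empty, $z$ would vanish on every relatively compact open set, and $z$ would be zero. Thus $C$ is a nonempty subset of $\mathcal M$ that is closed in $O$.

Call a path $\eta$ in $GL_n(\mathbb R)$ *admissible* if the following holds. Whenever $\mathbf A\in GL_n(\mathbb R)$ and $T$ is a closed subinterval with $\mathbf A\eta(T)\subseteq O$, the set $\mathbf A\eta(T)$ is contained in $C$ or disjoint from $C$.

**Step 2: if $\gamma$ is a path in $\mathcal M$, then $t\mapsto\gamma(t)^{-1}$ is admissible.** Suppose that $\mathbf A\gamma(t)^{-1}\in O$ for all $t\in T$. Put $K'=K\gamma(T)$ and $B'=B\gamma(T)$. These are compact subsets of $\mathcal M$, and $\mathbf A\notin B'$. If $\mathbf A\notin K'$, then no point $\mathbf A\gamma(t)^{-1}$ lies in $C$. So assume $\mathbf A\in K'\setminus B'$.

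The maps $f_t:(K,B)\to(K',B')$ given by $f_t(\mathbf Q)=\mathbf Q\gamma(t)$ are homotopic. By (C3), the functional $z'=z\circ f_t^*$ on $H_c^q(K'\setminus B')$ does not depend on $t\in T$.

Let $V\subseteq K'\setminus B'$ be open. The map $f_t$ identifies $f_t^{-1}(V)$ with a closed subset of $V$. By (C1) and the maximality of $q$, the map $H_c^q(V)\to H_c^q(f_t^{-1}(V))$ is onto. By functoriality, $z'$ therefore vanishes on $V$ if and only if $z$ vanishes on $f_t^{-1}(V)$.

Let $V$ run over the neighborhoods of $\mathbf A$. If $\mathbf A\gamma(t)^{-1}\in K$, the sets $f_t^{-1}(V)$ form a neighborhood base at this point in $X$. Otherwise they are eventually empty. In both cases, $\mathbf A\gamma(t)^{-1}\in C$ if and only if $\mathbf A$ is in the support of $z'$. This condition does not depend on $t$.

**Step 3: admissible paths follow a Lie algebra.** Admissibility is preserved by restriction, reparametrization, reversal, concatenation and left translation.

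It is also preserved by uniform limits. Indeed, let admissible paths $\eta_j$ converge uniformly to $\eta$. Suppose that $\mathbf A\eta(T)\subseteq O$ and $\mathbf A\eta(s)\in C$ for some $s\in T$. Put $\mathbf A_j=\mathbf A\eta(s)\eta_j(s)^{-1}$. For large $j$, the set $\mathbf A_j\eta_j(T)$ lies in $O$ and meets $C$, so it lies in $C$. Since $C$ is closed in $O$, we get $\mathbf A\eta(T)\subseteq C$.

Let $\mathfrak g$ be the set of matrices $\mathbf X$ for which $t\mapsto e^{t\mathbf X}$, $0\le t\le1$, is admissible. By the closure properties, $\mathfrak g$ is closed under real scalars. We also have the following principle.

$(*)$ *Let $\eta_j$ be admissible paths from $\mathbf I$ to $e^{\mathbf Y_j}$ that converge uniformly to the constant path $\mathbf I$. If $m_j\mathbf Y_j\to\mathbf Y$ for integers $m_j\to\infty$, then $\mathbf Y\in\mathfrak g$.*

To see this, parametrize $\eta_j$ by $[0,1]$ and concatenate $m_j$ of its translates. The resulting admissible paths $t\mapsto e^{\lfloor m_jt\rfloor\mathbf Y_j}\eta_j(m_jt-\lfloor m_jt\rfloor)$ converge uniformly to $e^{t\mathbf Y}$.

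For $\mathbf X,\mathbf Y\in\mathfrak g$, apply $(*)$ to the concatenated paths ending at $e^{\mathbf X/j}e^{\mathbf Y/j}$, with $m_j=j$. Apply it also to those ending at $e^{\mathbf X/j}e^{\mathbf Y/j}e^{-\mathbf X/j}e^{-\mathbf Y/j}$, with $m_j=j^2$. This gives $\mathbf X+\mathbf Y\in\mathfrak g$ and $[\mathbf X,\mathbf Y]\in\mathfrak g$. So $\mathfrak g$ is a Lie algebra.

We claim that if an admissible path starts at $\mathbf I$ and stays close enough to $\mathbf I$, then the logarithm of its endpoint is in $\mathfrak g$. Otherwise there are admissible paths from $\mathbf I$, shrinking to $\mathbf I$, whose endpoints are $e^{\mathbf Y_j}e^{\mathbf X_j}$. Here $\mathbf X_j\in\mathfrak g$ and $0\ne\mathbf Y_j\in\mathfrak g^\perp$ both tend to zero. Append the admissible path $t\mapsto e^{\mathbf Y_j}e^{(1-t)\mathbf X_j}$, and take $m_j=\lceil1/\|\mathbf Y_j\|\rceil$. Along a subsequence, $m_j\mathbf Y_j$ tends to a unit vector of $\mathfrak g^\perp$. This contradicts $(*)$ and proves the claim.

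Together with Step 2, the claim gives, for each path $\gamma$ in $\mathcal M$,
$$\log\left(\gamma(s)\gamma(t)^{-1}\right)\in\mathfrak g\qquad\text{when }|s-t|\text{ is small.} \tag{12}$$

**Step 4: conclusion.** Let $G^0$ be the connected Lie subgroup with Lie algebra $\mathfrak g$, and fix $\mathbf Q\in C$. For small $\mathbf X\in\mathfrak g$, the path $\mathbf Qe^{t\mathbf X}$, $0\le t\le 1$, stays in $O$. By admissibility,
$$\mathbf Qe^{\mathbf X}\in C\subseteq\mathcal M\qquad\text{for all small }\mathbf X\in\mathfrak g. \tag{13}$$
In particular $G^0\subseteq G$.

For $\mathbf P\in\mathcal M$, apply (12) to the paths $\mathbf Qe^{t\mathbf X}$ and $\mathbf{PQ}e^{t\mathbf X}$. It shows that $\mathbf Q$ and $\mathbf{PQ}$ normalize $\mathfrak g$, and hence so does $\mathbf P$. Thus $G^0$ is normal in $G$, and $G$ is a Lie group with identity component $G^0$.

By (12), each path in $\mathcal M$ is continuous in this topology and stays in one coset of $G^0$. The image of $\mathcal M$ in $G/G^0$ is therefore a finite subsemigroup, and so a subgroup. It generates $G/G^0$, so $G/G^0$ is finite. Finally, (13) says that $\mathbf Q$ is an interior point of $\mathcal M$ in $G$. □
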